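# Pooled Calibration Can Undo Cross-Fitting: Sharp Limits for Calibrated Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated prediction-powered inference estimates a mean by calibrating a prediction score on $n$ labeled observations and averaging it over labeled and unlabeled covariates. For a fixed score, van der Laan and van der Laan (2026) prove asymptotic linearity. For a learned score, they propose $K$-fold cross-fitting followed by one calibration step on the pooled out-of-fold predictions. We determine how far the guarantees extend to this procedure.

For equal folds, outcomes in $[0,1]$, and learners with root-mean-square error at most $\delta$, the worst-case bias under isotonic calibration has exact order
$$(1-\rho_n)\big\{\sqrt{K\delta/n}+(K/n)^{2/3}\big\},$$
where $\rho_n$ is the labeled fraction. If $\rho_n$ stays away from one, the bias is therefore uniformly $o(n^{-1/2})$ if and only if $K\delta\to0$ and $K=o(n^{1/4})$. Arbitrarily stable learners attain the lower bound, on distributions that may depend on $n$.

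Two further results use fixed distributions. For each fixed $K\ge2$, ordinary least squares can drive the asymptotic coverage of the Wald interval arbitrarily close to zero, although the same fits give nominal coverage without calibration. This example has a misspecified model, tied limiting scores, and a small labeled fraction. When $K$ and $n/K$ diverge and $\rho_n\to\rho_0<1$, a stable learner destroys root-$n$ consistency for every permutation-invariant calibrator that is uniformly consistent on finitely valued scores. Finally, for bounded outcomes, limiting the slope variation of the calibrator restores the fixed-score expansion whenever the fits approach a fixed limit at rate $o(K^{-1/2})$.

## 1 Introduction

We consider estimation of a mean from $n$ labeled and $N$ unlabeled observations with the help of a prediction score. The augmented inverse-probability weighted (AIPW) estimator (Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023) are unbiased for any fixed score. Van der Laan and van der Laan (2026), henceforth LL, first recalibrate the score by isotonic regression and then average it. Their Theorem 2 treats a fixed score. It shows that the result equals the AIPW estimator based on the best monotone transformation of that score, up to a remainder $O_p(n^{-2/3})$.

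Often the score must be learned from the labeled sample. Section 3.4 of LL then splits the sample into $K$ folds, trains one model with each fold held out, and fits a single calibrator to all the out-of-fold predictions. We call this procedure *cross-calibration*. The theory in LL does not cover it, but it looks safe. Cross-fitting protects against a complex learner, and a monotone function of one variable is simple enough to fit in sample.

We show that these two protections do not combine. Each model is independent of its own held-out fold, but the position of its predictions *relative to those of the other models* is not. A pooled calibrator responds to these relative positions. It can turn arbitrarily small differences between the models into a substantial dependence on the held-out data.

**Contributions.** There are three main results.

First, in Section 4.1, we find the worst-case bias and linearization error of isotonic cross-calibration with bounded outcomes, for any number of equal folds. Even for learners arbitrarily close to the true regression, the bias can have order $(K/n)^{2/3}$. The exponent $2/3$ thus cannot be improved in the worst case for the cross-fitted estimator, and uniformly negligible bias requires $K=o(n^{1/4})$.

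Second, in Section 4.2, we show that failure requires neither many folds nor an artificial learner. In a misspecified linear model with many strata and abundant unlabeled data, ordinary least squares with two folds suffices. Removing either calibration or cross-fitting removes the large error.

Third, in Section 4.3, we show that the problem is not specific to isotonic regression. When both the number and the size of the folds grow, every calibrator satisfying a mild symmetry and consistency requirement makes the same leading-order error in one example. Section 4.4 gives conditions under which the fixed-score expansion does hold.

### 1.1 Related work

**Calibration after cross-fitting.** Pooled calibration of out-of-fold predictions is used by van der Laan et al. (2024a,b). Klaassen et al. (2025) compare ways of splitting data between fitting and calibration. Their theory fixes $K$ and assumes that the calibrated fits converge. In our least-squares example the raw fits converge at the parametric rate, while the calibrated fits do not converge.

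We refer throughout to the April 14, 2026 version of LL. A later version notes that calibrated plug-in estimators need not be exactly unbiased. It gives unbiased variants that retain the residual correction and exclude each observation from its calibration fit. Our lower bounds concern the pooled procedure and not those variants.

**Cross-fitting with many folds.** The standard analyses fix $K$ (Chernozhukov et al., 2018; Zrnic and Candès, 2024). Velez (2026) shows that uncalibrated debiased estimation remains valid for $K=O(\sqrt n)$ under the usual nuisance rates, and for every $K\le n$ when the learner is also stable. Chen et al. (2022) use stability to dispense with splitting. Our results show that such stability guarantees do not survive pooled isotonic calibration. Nachum et al. (2026) study the cost of dependence between folds for a different target, the prediction risk.

**Leakage through out-of-fold features.** A leave-one-out sum, compared with the full sum, reveals the omitted term. Prokhorenkova et al. (2018) use this observation to show that leave-one-out target encoding leaks labels, and our constructions start from their idea. Work on pre-validation shows that out-of-fold predictors can distort tests in a second-stage regression (Tibshirani and Efron, 2002; Höfling and Tibshirani, 2008). To our knowledge, the sharp rate for a debiased estimator, the least-squares example, and the result for general calibrators are new.

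## 2 Two-Sample Setup with a Learned Score

### 2.1 Data structure and notation

**Assumption 1 (Two-sample design with equal folds).**

(i) The labeled data $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. from $P_0$. The unlabeled data $\{\widetilde X_j\}_{j=1}^N$ are an independent i.i.d. sample from its $X$-marginal.

(ii) $n=Kr$ for integers $K\ge2$ and $r\ge1$. The folds $I_1,\dots,I_K$ are consecutive blocks of $r$ indices.

Assumption 1 is in force throughout. Write
$$\psi_0=\mathbb E[Y],\qquad \mu_0(x)=\mathbb E[Y\mid X=x],\qquad \rho_n=n/(n+N).$$
Let $\mathbb P_n^L$, $\mathbb P_N^U$ and $\mathbb P_k$ be the empirical means over the labeled sample, the unlabeled sample, and fold $k$. The norm $\|\cdot\|$ is that of $L^2(P_0)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

A *learner* is a measurable map from $n-r$ labeled observations to a real function of $x$. Let $m_k$ be its output on the observations outside $I_k$. The learner is *symmetric* if it ignores the order of its input. It is *$\varepsilon$-stable* if there is a nonrandom function $m$ such that its output is within $\varepsilon$ of $m$ in supremum norm for every training sample. Replacing the entire training sample then changes no prediction by more than $2\varepsilon$.

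### 2.2 Review of cross-fitting and cross-calibration

For functions $h_1,\dots,h_K$ with average $\bar h$, define
$$\widehat\psi(h_1,\dots,h_K)=\mathbb P_n^LY+\frac{1-\rho_n}{K}\sum_{k=1}^K(\mathbb P_N^U-\mathbb P_k)h_k. \tag{1}$$
The associated Wald interval is $\widehat\psi\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$, where
$$\widehat\sigma^2=\frac1K\sum_k\mathbb P_k\{Y-h_k+\rho_n(h_k-\widehat\psi)\}^2+\rho_n(1-\rho_n)\,\mathbb P_N^U(\bar h-\widehat\psi)^2. \tag{2}$$
This is the interval in Algorithm 1 of LL, evaluated at out-of-fold predictions.

When all $h_k$ equal a fixed $h$, (1) is the AIPW estimator $\widehat\psi(h)$. It is unbiased, with
$$n\operatorname{Var}\widehat\psi(h)=\rho_n\operatorname{Var}(Y)+(1-\rho_n)\operatorname{Var}\{Y-h(X)\}. \tag{3}$$
The efficient oracle is $\widehat\psi(\mu_0)$.

**Cross-fitting.** The estimator $\widehat\psi_{\rm cf}=\widehat\psi(m_1,\dots,m_K)$ is also unbiased. If $\mathbb E\|m_1-\mu_0\|^2\le\delta^2$, conditioning on each $m_k$ in turn gives
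$$\mathbb E|\widehat\psi_{\rm cf}-\widehat\psi(\mu_0)|\le2\delta\sqrt{K/n}. \tag{4}$$
If the learner is $\varepsilon$-stable, then $|\widehat\psi_{\rm cf}-\widehat\psi(m)|\le2\varepsilon$ for every $K$.

**Cross-calibration.** Put $T_i=m_k(X_i)$ for $i\in I_k$, and fit a map $\hat f$ to the pooled pairs $\{(T_i,Y_i)\}_{i=1}^n$. Set
$$g_k=\hat f\circ m_k,\qquad \widehat\psi_{\rm cc}=\widehat\psi(g_1,\dots,g_K).$$
Under *isotonic* calibration, $\hat f$ is any measurably chosen nondecreasing minimizer of $\sum_i\{Y_i-f(T_i)\}^2$ with values in $[\min_iY_i,\max_iY_i]$. Our results hold for every such interpolation convention. Isotonic residuals sum to zero, so in this case
$$\widehat\psi_{\rm cc}=\frac1{n+N}\Big\{\sum_i\hat f(T_i)+\sum_j\bar g(\widetilde X_j)\Big\},$$
which is the estimator in Section 3.4 of LL.

## 3 Leakage Through the Pooled Calibrator

### 3.1 An exact decomposition

Define the *leakage term*
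$$\Lambda=\frac1K\sum_{k=1}^K(\mathbb P_k-P_0)(g_k-\mu_0).$$
By (1),
$$\widehat\psi_{\rm cc}-\widehat\psi(\mu_0)=(1-\rho_n)\big\{(\mathbb P_N^U-P_0)(\bar g-\mu_0)-\Lambda\big\}. \tag{5}$$
The unlabeled term is centered given the labeled data, so
$$\mathbb E\widehat\psi_{\rm cc}-\psi_0=-(1-\rho_n)\,\mathbb E\Lambda. \tag{6}$$
We will often use the inequality $(1-\rho_n)^2/N\le1/(4n)$. When $Y$ and $\hat f$ take values in $[0,1]$, it gives
$$\widehat\psi_{\rm cc}-\psi_0=-(1-\rho_n)\Lambda+O_p(n^{-1/2}), \tag{7}$$
uniformly over distributions, learners and $K$.

If $g_k$ were independent of fold $k$, then $\mathbb E\Lambda$ would vanish. Suppose, however, that the learner subtracts a tiny multiple of a training-sample count from its prediction. Then $m_k$ equals a term common to all folds, plus a tiny multiple of the count *in fold $k$*. Isotonic regression uses only the order of the scores, so it ignores the common term and can magnify the other.

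### 3.2 A first example

**Proposition 1 (Inconsistency with bounded fold size).** *Let $X$ and $B$ be independent Bernoulli$(1/2)$ variables, and let $Y=XB$. Let the learner return $x\mapsto x(1/2-\eta\sum_iY_i)$, where the sum is over its training sample and $0<\eta<1/(2n)$. Under isotonic calibration, if $r$ is fixed and $n\to\infty$, then*
$$\Lambda\to_p\gamma_r:=\frac14-\mathbb E\frac{3A}{4A+2r}>0,\qquad A\sim\operatorname{Bin}(r,1/4).$$
*In particular, if $K=n$ and $\rho_n\to\rho_0$, then $\widehat\psi_{\rm cc}\to_p(1+\rho_0)/8$, whereas $\psi_0=1/4$.*

This learner is always within $n\eta$ of the true regression, and $\eta$ may be as small as we like.

## 4 Theory for Cross-Calibration

### 4.1 The sharp rate for isotonic calibration

For $\delta\in(0,1]$, let $\mathcal C(\delta)$ be the set of pairs, consisting of a distribution and a learner, for which $Y\in[0,1]$ and $\mathbb E\|m_1-\mu_0\|^2\le\delta^2$. Put
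$$\omega=\sqrt{K\delta/n}+(K/n)^{2/3}.$$

**Theorem 1 (Worst-case bias and linearization error).** *There are universal constants $c,C,n_0$ such that the following hold under isotonic calibration, for all $N$, $K$ and $\delta\in(0,1]$.*

*(i) Every pair in $\mathcal C(\delta)$ satisfies*
$$\mathbb E|\widehat\psi_{\rm cc}-\widehat\psi(\mu_0)|\le C\omega,\qquad|\mathbb E\widehat\psi_{\rm cc}-\psi_0|\le C(1-\rho_n)\omega.$$

*(ii) For every $n\ge n_0$ and $\varepsilon>0$, some pair in $\mathcal C(\delta)$ satisfies*
$$\mathbb E\widehat\psi_{\rm cc}-\psi_0\le-c(1-\rho_n)\omega.$$
*Its distribution has finite support and may depend on $(n,K,\delta)$. Its learner is symmetric and $\varepsilon$-stable, and always satisfies $\|m_k-\mu_0\|_\infty\le\delta$.*

**Corollary 1 (How many folds are allowed).** *Use isotonic calibration, let $K$ and $\delta$ depend on $n$, and suppose $\limsup\rho_n<1$.*

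*(i) The supremum of $\sqrt n\,\mathbb E|\widehat\psi_{\rm cc}-\widehat\psi(\mu_0)|$ over $\mathcal C(\delta)$ tends to zero if and only if*
$$K\delta\to0\quad\text{and}\quad K=o(n^{1/4}).$$
*The same is true of $\sqrt n\,|\mathbb E\widehat\psi_{\rm cc}-\psi_0|$.*

*(ii) If $K\delta+Kn^{-1/4}\to\infty$, the infimum over $\mathcal C(\delta)$ of the coverage of the Wald interval tends to zero.*

*Both statements remain true if $\mathcal C(\delta)$ is restricted to symmetric $\varepsilon_n$-stable learners, for any positive sequence $\varepsilon_n$.*

**Remark 1 (Comparison with uncalibrated cross-fitting).** By (4), uncalibrated cross-fitting needs only $K\delta^2\to0$. Pooled calibration replaces $\delta^2$ by $\delta$ and adds a limit on $K$ that no positive accuracy level removes. Taking $\varepsilon=e^{-n}$ in Theorem 1(ii) makes the contrast plain. The uncalibrated estimator is then within $2e^{-n}$ of a fixed-score AIPW estimator, so the bias is entirely due to the calibration step.

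### 4.2 Least squares with a fixed number of folds

For an integer $J\ge2$, let $S$ and $W$ be independent and uniform on $\{1,\dots,J\}$ and $\{-1,0,1\}$, and set
$$X=(S,W),\qquad Y=2S+W^2.$$
The learner is ordinary least squares of $Y$ on the $J$ indicators of $S$ and on $W$, with any convention for singular designs. Its limit $m(X)=2S+2/3$ is already perfectly calibrated.

Let $e_K>0$ be the expected maximum of $K$ independent standard normal variables, and put $b_K=e_K/(18\sqrt{2K})$.

**Theorem 2 (Failure of cross-calibrated least squares).** *Fix $K\ge2$. For each $J$, suppose $\rho_n\to\rho_0\le J^{-2}$.*

*(i) Under isotonic calibration, for every $\gamma>0$,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\Big\{\big|\sqrt{n/J}\,(\widehat\psi_{\rm cc}-\psi_0)-b_K\big|>\gamma\Big\}=0.$$
*Moreover,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\big\{|\widehat\psi_{\rm cc}-\psi_0|\le z_{1-\alpha/2}\widehat\sigma/\sqrt n\big\}=0.$$

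*(ii) For every $J$, $\sqrt n(\widehat\psi_{\rm cf}-\psi_0)$ converges to a centered normal law with variance at most $5/9$, and the associated Wald interval has nominal asymptotic coverage.*

*(iii) Let $\widehat\psi_{\rm in}$ be obtained by fitting both least squares and the isotonic calibrator on the whole labeled sample. For every $J$ and $t>0$,*
$$\limsup_{n\to\infty}\Pr\{\sqrt n\,|\widehat\psi_{\rm in}-\psi_0|>t\}\le2/t^2.$$

Thus either step alone gives a normalized error that stays bounded in probability as $J$ grows. Together they give one of order $\sqrt J$.

**Remark 2 (Scope of the example).** The constant is small, with $b_5\approx0.02$, so a large effect needs many strata. The theorem shows that root-$n$ convergence of the learner does not imply valid inference. It does not claim that the effect is large in typical applications. Ties in the limiting score are essential at fixed $K$, as Proposition 2(a) shows.

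### 4.3 Other calibrators

A *pooled calibrator* is a sequence of measurable, permutation-invariant maps from $n$ score–outcome pairs to a function $\hat f:\mathbb R\to[0,1]$. It sees neither the fold labels nor the unlabeled data, and its output need not be monotone.

For $\gamma>0$, let $\mathcal Q_\gamma$ be the set of laws of $(T,Y)$ on $[0,1]^2$ under which $T$ has finite support, each support point has mass at least $\gamma$, and $\mathbb E_Q[Y\mid T=t]$ is nondecreasing. Call the calibrator *consistent on finite scores* if, for every $\gamma>0$,
$$\max_{t\in\operatorname{supp}(T)}\big|\hat f(t)-\mathbb E_Q[Y\mid T=t]\big|\to_p0$$
under i.i.d. sampling from $Q$, uniformly over $Q\in\mathcal Q_\gamma$.

This asks the calibrator to learn a bounded number of means, however the score values are spaced. Isotonic regression qualifies. By the min–max formula, its largest error is at most the largest error of the sample means at the support points.

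**Theorem 3 (All consistent pooled calibrators make the same error).** *Let $\delta=1/J$ for an integer $J\ge2$. There is a finitely supported $P_0$ with $Y\in[0,1]$ and the following property. Suppose that $K\to\infty$, $n/K\to\infty$ and $\rho_n\to\rho_0<1$, and let $\varepsilon_n>0$ be arbitrary. Then there are $\varepsilon_n$-stable learners with $\|m_k-\mu_0\|_\infty\le\delta$ such that, for every pooled calibrator that is consistent on finite scores,*
$$\sqrt{n/K}\,(\widehat\psi_{\rm cc}-\psi_0)\to_p-\frac{1-\rho_0}{8}\sqrt{\frac{\delta(1-\delta)}{2\pi}}.$$
*In particular, $\widehat\psi_{\rm cc}$ is not root-$n$ consistent.*

The error has the order $\sqrt{K\delta/n}$ found in Theorem 1, however slowly $K$ grows. Because (1) includes the residual correction, augmentation does not remove it. The learners in this theorem use the order of their training sample, unlike those in Theorems 1 and 2.

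### 4.4 Conditions that restore the fixed-score expansion

Fix a score $m$. Let $m_0=f_0\circ m$, where $f_0$ minimizes $\mathbb E\{Y-f(m(X))\}^2$ over nondecreasing $f:\mathbb R\to[0,1]$. Let $\mathcal F_V$ be the class of continuous, nondecreasing, piecewise linear maps $f:\mathbb R\to[0,1]$ with finitely many knots whose absolute changes of slope sum to at most $V$.

**Proposition 2 (Sufficient conditions).** *Fix $P_0$ with $Y\in[0,1]$, and let $d_n^2=\mathbb E\|m_1-m\|^2$. Suppose that one of the following holds.*

*(a) $K$ is fixed, $d_n\to0$, the law of $m(X)$ has no atoms, and $\hat f$ is the isotonic calibrator.*

*(b) $\hat f\in\mathcal F_{V_n}$ minimizes the pooled mean squared error over $\mathcal F_{V_n}$ to within $1/n$, where $V_n\to\infty$ and $V_nd_n\sqrt K\to0$.*

*Then $\widehat\psi_{\rm cc}=\widehat\psi(m_0)+o_p(n^{-1/2})$.*

A sequence $V_n$ as in (b) exists whenever $Kd_n^2\to0$. The estimator then has the first-order expansion that LL prove for a fixed score, with no further model fits and no condition on ties. It escapes Theorem 3 because it cannot separate arbitrarily close scores. The price is a tuning parameter.

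## 5 Conclusion and closing remarks

Fitting one calibrator to pooled out-of-fold predictions reintroduces dependence on the held-out data. For isotonic calibration with bounded outcomes, Theorem 1 gives the exact worst-case order of the resulting bias. Stability of the learner does not reduce it. Theorem 3 shows that, with growing folds, changing to another consistent pooled calibrator does not remove the problem.

**Practical implications.** For bounded outcomes, a fixed number of folds is safe when the learner is consistent, or when it converges to a score without atoms. Our examples arise when predictions form nearly tied clusters whose internal order changes from fold to fold. In that situation one can limit the slope variation of the calibrator. Alternatively, one can train both the model and the calibrator for fold $k$ entirely outside fold $k$, which makes (1) exactly unbiased.

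## A Proof of the upper bound

We use four results from van der Vaart and Wellner (1996). For a class $\mathcal H$, write $Z=\sup_{h\in\mathcal H}|(\mathbb P_1-P_0)h|$, replaced by its measurable cover if necessary. Let $N_{[\,]}(t)$ be the $L^2$ bracketing number of the class, and put $\mathcal J(s)=\int_0^s\{1+\log N_{[\,]}(t)\}^{1/2}dt$.

- Nondecreasing maps $\mathbb R\to[0,1]$ satisfy $\log N_{[\,]}(t)\le C/t$ under every probability measure (Theorem 2.7.5).
- If $|h|\le1$ and $\|h\|<s$ on $\mathcal H$, then $\mathbb EZ\le C\{\mathcal J(s)/\sqrt r+\mathcal J(s)^2/(s^2r)\}$ (Lemma 3.4.2).
- If $|h|\le1$ on $\mathcal H$, then $(\mathbb EZ^3)^{1/3}\le C(\mathbb EZ+r^{-2/3})$ (Theorem 2.14.5).
- If $\mathcal H$ has envelope $F$, then $\mathbb EZ\le C\mathcal J(\|F\|)/\sqrt r$ (Theorem 2.14.2).

**Lemma 1 (Local maximal inequality).** *Suppose that $\log N_{[\,]}(t)\le C/t$, and that $|h|\le1$ and $\|h\|\le2s$ on $\mathcal H$, where $s\ge r^{-1/3}$. Then $(\mathbb EZ^2)^{1/2}\le C\sqrt{s/r}$.*

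*Proof.* We may assume $s\le1$, so that $\mathcal J(3s)\le C\sqrt s$. The second and third results give the bound $C\{\sqrt{s/r}+(sr)^{-1}+r^{-2/3}\}$. The first term dominates because $s^3r\ge1$. ∎

*Proof of Theorem 1(i).* Let $\mathcal G_k$ consist of the functions $f\circ m_k$ with $f:\mathbb R\to[0,1]$ nondecreasing. For $g\in\mathcal G_k$, put
$$\ell_g=(Y-g)^2-(Y-\mu_0)^2,\qquad D_k(g)=|(\mathbb P_k-P_0)\ell_g|+|(\mathbb P_k-P_0)(g-\mu_0)|.$$
Then $P_0\ell_g=\|g-\mu_0\|^2$, and $\ell_g$ is pointwise 2-Lipschitz in $g$. Given $m_k$, the class $\mathcal G_k$ is fixed and fold $k$ is i.i.d., so Lemma 1 applies to both terms of $D_k$.

Let $s=\delta+r^{-1/3}$ and
$$R_k=\sup_{g\in\mathcal G_k}\frac{D_k(g)}{s+\|g-\mu_0\|}.$$
Applying Lemma 1 on the balls $\|g-\mu_0\|\le2^ls$ gives
$$(\mathbb ER_k^2)^{1/2}\le\sum_{l\ge0}\frac{C\sqrt{2^ls/r}}{2^{l-1}s}\le\frac C{\sqrt{sr}}.$$
Put $\Delta^2=K^{-1}\sum_k\mathbb E\|g_k-\mu_0\|^2$. By Cauchy–Schwarz,
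$$\frac1K\sum_k\mathbb ED_k(g_k)\le\frac{C(s+\Delta)}{\sqrt{sr}}. \tag{8}$$

The pooled loss of $\hat f$ is at most that of the map that clips its argument to $[0,1]$. Hence $K^{-1}\sum_k\mathbb E\,\mathbb P_k\ell_{g_k}\le\delta^2$. Together with (8) and $(sr)^{-1/2}\le s$, this gives $\Delta^2\le\delta^2+Cs(s+\Delta)$, so $\Delta\le Cs$.

A second use of (8) gives $\mathbb E|\Lambda|\le C\sqrt{s/r}\le C\omega$. The unlabeled term in (5), including its factor $1-\rho_n$, has expected absolute value at most $\Delta/(2\sqrt n)\le C\omega$. The claims follow from (5) and (6). ∎

## B Proofs of the lower bounds for isotonic calibration

We use standard facts about the isotonic regression $u$ of a vector $y$ on a score (Robertson et al., 1988, Chapter 1). The fit averages $y$ over consecutive blocks. With equal weights, $\sum(y-u)v\le0$ for every nondecreasing function $v$ of the score, and $\sum(y-u)v=0$ for every function $v$ of $u$. For a fixed ordering, the fit is continuous in positive weights.

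*Proof of Proposition 1.* Let $A_k=\sum_{i\in I_k}Y_i$. Then $m_k(0)=0$, while $m_k(1)$ is positive and equals $\eta A_k$ plus a term common to all folds. Given $A_k=a$, the expected number of observations in fold $k$ with $X=1$ is $a+(r-a)/3$.

By the law of large numbers over folds, the mean outcome at the score level indexed by $a\in\{0,\dots,r\}$ tends to $3a/(2a+r)$. This is strictly increasing in $a$, and all outcomes at score zero vanish. With probability tending to one, the level means are therefore nondecreasing and equal the isotonic fit. Hence $P_0\bar g\to_p\frac12\mathbb E\{3A/(2A+r)\}$.

Since isotonic residuals sum to zero,
$$\Lambda=\mathbb P_n^LY-P_0\bar g-(\mathbb P_n^L-P_0)\mu_0\to_p\gamma_r.$$
The map $a\mapsto3a/(2a+r)$ is strictly concave and equals $1/2$ at $a=r/4$, so $\gamma_r>0$. Finally, $\gamma_1=1/8$, and (7) gives the last claim. ∎

### B.1 Two constructions

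Let $S$ be uniform on $\{1,\dots,J\}$, with $J\ge2$, and let $B$ be an independent uniform sign. Put
$$\theta_j=\frac14+\frac{2j-1}{4J},\qquad\lambda=\frac rJ,\qquad\kappa=\frac J{\sqrt\lambda}=\sqrt{J^3/r}.$$
In the following learners, sums are over the training sample.

**Construction I (the sign is observed).** Let $X=(S,B)$ and $Y=\theta_S+B/(4J)$. The learner returns
$$(j,b)\mapsto\theta_j+\eta\Big\{b\sqrt\lambda-\sum_i1(S_i=j)\Big\}.$$

**Construction II (the sign is noise).** Let $X=S$ and $Y=\theta_S+B/4$. The learner recovers $B_i$ from $(X_i,Y_i)$ and returns
$$j\mapsto\theta_j-\eta\sum_i1(S_i=j)(1+B_i).$$

Take $0<2n\eta<\min\{\varepsilon,\delta/2,1/(4J)\}$. Both learners are symmetric and stay within $2n\eta$ of $\theta_S$. They are therefore $\varepsilon$-stable, and all scores in stratum $j$ lie below all scores in stratum $j+1$. Also $Y\in[0,1]$. The bound $\|m_k-\mu_0\|_\infty\le\delta$ always holds in Construction II, and it holds in Construction I if $J\ge1/\delta$.

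Set $\tau=1/(4J)$ in Construction I and $\tau=1/(4\sqrt\lambda)$ in Construction II. Then $\tau/\sqrt\lambda$ equals $1/(4\sqrt{Jr})$ and $J/(4r)$, respectively.

**Lemma 2 (Size of the leakage term).** *There are universal constants $\kappa_0\in(0,1]$, $c$ and $C$ such that, in either construction, $\kappa\le\kappa_0$ implies*
$$\mathbb E\Lambda\ge c\tau/\sqrt\lambda,\qquad\Pr\big(\Lambda<c\tau/\sqrt\lambda\big)\le C(\kappa+1/K).$$

*Proof.* Note that $\lambda=J^2/\kappa^2\ge4/\kappa_0^2$. Define the standardized fold statistics
$$U_{kj}=\frac1{\sqrt\lambda}\sum_{i\in I_k}\{1(S_i=j)-1/J\},\qquad H_{kj}=\frac1{\sqrt\lambda}\sum_{i\in I_k}1(S_i=j)B_i.$$

A *group* is a pair $G=(k,x)$ of a fold and a covariate value, whether or not it contains observations. We regard $g_k(x)$, $\mu_0(x)$, $\theta_j$, $U_{kj}$ and $H_{kj}$ as vectors $g,\mu,\theta,U,H$ indexed by groups. Write $\langle v\rangle$ for the average of $v$ over groups, and $[v]_p=(\mathbb E\langle|v|^p\rangle)^{1/p}$.

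Let $w_G$ be the number of observations in $G$ divided by its expectation. Then
$$\Lambda=\langle(w-1)(g-\mu)\rangle.$$
Define $y$ as follows, and note the resulting form of $w$.

- In Construction I, set $y=b$. Here $w-1=(U+bH)/\sqrt\lambda$.
- In Construction II, set $y=H$. Here $w-1=U/\sqrt\lambda$.

In both cases $[w-1]_4\le C/\sqrt\lambda$ and $[y]_4\le C$.

A training-sample sum is the full-sample sum minus the sum over fold $k$. Consequently, in both constructions the score of a group in stratum $j$ is $\eta\sqrt\lambda\,(U+y)$ plus a term common to that stratum. *Within each stratum, the groups are thus ordered by $U+y$.* Let $u$ be the equal-weight isotonic regression of $y$ on $U+y$, computed separately in each stratum. By Jensen's inequality, $[u]_4\le[y]_4$.

*Step 1: the actual fit is close to $\theta+\tau u$.* Let $v$ be $\theta+\tau u$ clipped to $[\theta-1/(4J),\,\theta+1/(4J)]$. These intervals are ordered across strata, so $v$ is a nondecreasing function of the score with values in $[0,1]$.

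Clipping has no effect in Construction I, where $|u|\le1$. In Construction II,
$$|\theta+\tau u-v|\le\tau|u|\,1\{\tau|u|>1/(4J)\}\le4J\tau^2u^2=\tau\kappa u^2.$$
In both cases, therefore,
$$[\theta+\tau u-v]_2\le C\tau\kappa. \tag{9}$$

The sum of $Y_i-g_G$ over a group, divided by the expected size of the group, equals $\theta+\tau y-\mu+w(\mu-g)$. This holds for empty groups too. With $d=g-v$, optimality of $\hat f$ in the direction of $v$ gives
$$\big\langle\{\theta+\tau y-\mu+w(\mu-g)\}\,d\big\rangle\ge0.$$
Rearranging,
$$\langle wd^2\rangle\le\tau\langle(y-u)d\rangle+\langle ed\rangle,\qquad e:=(\theta+\tau u-v)+(w-1)(\mu-v).$$
Within each stratum, $g$ is a nondecreasing function of $U+y$, and $v$ is a function of $u$. Hence $\langle(y-u)d\rangle\le0$. Using $|d|\le1$ and $ed\le e^2+d^2/4$, we obtain
$$\tfrac12\langle d^2\rangle\le\langle wd^2\rangle+\tfrac12\langle1(w<\tfrac12)\rangle\le\langle e^2\rangle+\tfrac14\langle d^2\rangle+\tfrac12\langle1(w<\tfrac12)\rangle.$$

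Since $|\mu-v|\le\tau(1+|u|)$, Hölder's inequality and (9) give $[e]_2\le C\tau\kappa$. The fourth-moment bound gives $\Pr(w_G<1/2)\le C\lambda^{-2}$, and $\lambda^{-1}\le4\tau\kappa$ in both constructions. Thus $[d]_2\le C\tau\kappa$, and by (9),
$$[g-\theta-\tau u]_2\le C\tau\kappa. \tag{10}$$

*Step 2: the leading term.* Replace $g$ by $\theta+\tau u$ in $\Lambda$. By (10) and Cauchy–Schwarz,
$$\frac{\sqrt\lambda}{\tau}\Lambda=\langle U(u-y)\rangle+\xi+\zeta,\qquad\mathbb E|\zeta|\le C\kappa. \tag{11}$$
Here $\xi=\langle Hb(u-b)\rangle$ in Construction I, and $\xi=\langle HU\rangle$ in Construction II.

In each case the coefficients of the $H_{kj}$ in $\xi$ depend only on $S_1,\dots,S_n$. Given these variables, the $H_{kj}$ are independent and centered, with variances $1+U_{kj}/\sqrt\lambda$. Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2\le C/(KJ)$.

*Step 3: the leading term is positive.* The vector $U+y$ is itself nondecreasing in the score within each stratum. Therefore $\langle(y-u)(U+y)\rangle\le0$. Since also $\langle(y-u)u\rangle=0$,
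$$\langle U(u-y)\rangle\ge\langle(y-u)^2\rangle. \tag{12}$$

For $l\le K/2$, call $(l,j)$ *inverted* if $U_{2l,j}-U_{2l-1,j}\ge2$. In Construction II, require in addition that $H_{2l-1,j}-H_{2l,j}\in[1,2]$. For an inverted pair, take the groups $G$ and $G'$ of stratum $j$ in folds $2l-1$ and $2l$. In Construction I, take them with $b=1$ and $b=-1$, respectively.

Then $y_G-y_{G'}\in[1,2]$, so $(U+y)_G\le(U+y)_{G'}$ and hence $u_G\le u_{G'}$. The two residuals $y-u$ differ by at least one, so their squares sum to at least $1/2$. There are at most $2KJ$ groups, and thus
$$\langle(y-u)^2\rangle\ge Q:=\frac{\#\{\text{inverted pairs}\}}{4KJ}. \tag{13}$$

The vector $(U_{kj},H_{kj})$ is a sum of i.i.d. centered vectors of length at most $\sqrt{2/\lambda}$, and it has covariance $\operatorname{diag}(1-1/J,1)$. By the Lindeberg theorem, the probability of inversion is bounded below by a universal positive constant once $\lambda$ is large enough. Hence $\mathbb EQ\ge q_0>0$, with $q_0$ universal, if $\kappa_0$ is small enough. Different pairs of folds are independent and each contributes at most $1/(4K)$ to $Q$, so $\operatorname{Var}Q\le1/K$.

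Combine (11)–(13), and reduce $\kappa_0$ so that $\mathbb E|\zeta|\le q_0/2$. This proves the bound on $\mathbb E\Lambda$. The probability bound, with $c=q_0/4$, follows from Chebyshev's inequality for $Q$ and $\xi$ and Markov's inequality for $\zeta$. ∎

### B.2 Choice of the number of strata

We claim that, for any $t\in(0,\kappa_0]$ with $t^2r\ge8$, one of the constructions has error at most $\delta$ and satisfies
$$\kappa\le t,\qquad\tau/\sqrt\lambda\ge c\,t\,\omega. \tag{14}$$
Let $J_*=\lfloor(t^2r)^{1/3}\rfloor\ge2$.

If $2/\delta\le J_*$, use Construction I with $J=\lceil2/\delta\rceil\le J_*$. Then $\delta\ge r^{-1/3}$, so $\omega\le2\sqrt{\delta/r}$. Also $\tau/\sqrt\lambda\ge c\sqrt{\delta/r}$.

Otherwise, use Construction II with $J=J_*$. Then $\delta<2/J_*$, so $\omega\le Ct^{-1/3}r^{-2/3}$. Also $\tau/\sqrt\lambda\ge ct^{2/3}r^{-2/3}$. This proves (14).

*Proof of Theorem 1(ii).* If $r\ge8/\kappa_0^2$, apply (14) with $t=\kappa_0$, followed by Lemma 2 and (6).

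For each of the finitely many smaller values of $r$, use Proposition 1 with $n\eta<\min(\varepsilon,\delta,1/2)$. Its proof depends on $\eta$ only through the order of the scores. Since $\Lambda$ is bounded, $\mathbb E\Lambda\ge\gamma_r/2$ for all $n$ above a universal $n_0$. As $\omega\le2$, the claim follows from (6). ∎

*Proof of Corollary 1.* We have $\sqrt n\,\omega=\sqrt{K\delta}+(Kn^{-1/4})^{2/3}$, and $\widehat\psi(\mu_0)$ is unbiased. Part (i) therefore follows from Theorem 1.

For (ii), the hypothesis implies $\sqrt n\,\omega\to\infty$ and $K\to\infty$. By (7) and the bound $\widehat\sigma\le2$, it suffices to find examples with $\sqrt n\,\Lambda\to_p\infty$. Passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$.

In the first case, use Proposition 1. In the second, choose $t_n\to0$ so slowly that $t_n^2r\to\infty$ and $t_n\sqrt n\,\omega\to\infty$. Then (14) and the probability bound in Lemma 2 give the claim. All the learners used are symmetric and can be taken $\varepsilon_n$-stable. ∎

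## C Proof of the least-squares example

Write $y(w)=w^2-2/3$, so that $Y=m(X)+y(W)$.

*Proof of Theorem 2(i). Step 1: the limit as $n\to\infty$ for fixed $J$.* Let $n_{kjw}$ count the observations in fold $k$ with $X=(j,w)$, and let $\nu=n/(3JK)$. By the multinomial central limit theorem, jointly over $(k,j,w)$,
$$\frac{n_{kjw}-\nu}{\sqrt\nu}\rightsquigarrow Z_{kjw}-\bar Z_k.$$
Here the $Z_{kjw}$ are independent standard normal variables, and $\bar Z_k$ is their average over $(j,w)$. Define the mutually independent standard normal variables
$$A_{kj}=\frac{Z_{kj,-1}-2Z_{kj0}+Z_{kj1}}{\sqrt6},\qquad B_{kj}=\frac{Z_{kj1}-Z_{kj,-1}}{\sqrt2}.$$

The function $m_k-m$ is the least-squares fit of $y(W)$ on the training sample. The normalized Gram matrix tends to $\operatorname{diag}(1/J,\dots,1/J,2/3)$, and $\sum_wy(w)=\sum_wwy(w)=0$. The normal equations therefore give, jointly with the counts,
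$$\frac{3(n-r)}{J\sqrt{6\nu}}\,(m_k-m)(j,w)\rightsquigarrow t_{kjw}:=\sum_{l\ne k}A_{lj}+w\beta_k,\qquad\beta_k:=\frac{\sqrt3}{2J}\sum_{l\ne k}\sum_{i=1}^JB_{li}.$$
For each $j$, the $3K$ values $t_{kjw}$ are almost surely distinct.

With probability tending to one, every count is positive and the scores of different strata are separated. Outcomes in stratum $j$ lie in $\{2j,2j+1\}$. On this event, isotonic regression therefore acts separately on each stratum, and both $|g_k-m|$ and $|Y-g_k|$ are at most one.

There are finitely many orderings of the scores, and all weights $n_{kjw}/\nu$ tend to one. Thus $(g_k-m)(j,w)$ converges in law, jointly with the counts, to $u_{kjw}$, the equal-weight isotonic regression of $y(w)$ on $t_{kjw}$ within stratum $j$.

Now write
$$\widehat\psi_{\rm cc}-\psi_0=\{\widehat\psi(m)-\psi_0\}+(1-\rho_n)(\mathbb P_N^U-P_0)(\bar g-m)-\frac{1-\rho_n}K\sum_k(\mathbb P_k-P_0)(g_k-m). \tag{15}$$
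By (3),
$$n\operatorname{Var}\widehat\psi(m)\to\tfrac29+\rho_0(J^2-1)/3\le\tfrac59. \tag{16}$$
On the event above, the second term of (15) has conditional second moment at most $1/(4n)$. After multiplication by $\sqrt{n/J}$, the first two terms are therefore negligible in the iterated limit. The third converges in law to $-(1-\rho_0)L_J/\sqrt{3K}$, where
$$L_J=\frac1J\sum_{j,k,w}(Z_{kjw}-\bar Z_k)\,u_{kjw}.$$

*Step 2: the limit as $J\to\infty$.* Since $|u|\le1$ and $\bar Z_k\to_p0$, we may drop $\bar Z_k$ from $L_J$. Call stratum $j$ *separated* if
$$\min_{k\ne l}|A_{kj}-A_{lj}|>2\max_k|\beta_k|.$$
This event has the same probability for every $j$. That probability tends to one, because $\operatorname{Var}\beta_k=3(K-1)/(4J)$.

In a separated stratum the folds do not interleave, and they appear in decreasing order of $A_{kj}$. Within fold $k$ the order is $w=-s_k,0,s_k$, where $s_k=\operatorname{sign}\beta_k$. The ordered responses are thus $K$ repetitions of $(\frac13,-\frac23,\frac13)$. Their isotonic regression is
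$$\big(-\tfrac16,-\tfrac16,0,\dots,0,\tfrac13\big).$$
Indeed, the blocks are $(\frac13,-\frac23)$, then $K-1$ copies of $(\frac13,\frac13,-\frac23)$, then $(\frac13)$. Their means are nondecreasing, and the partial sums of residuals in each block are nonnegative.

Let $p$ maximize and $q$ minimize $A_{kj}$ over $k$. A separated stratum then contributes
$$\chi_j(s)=\tfrac13Z_{q,j,s_q}-\tfrac16\big(Z_{p,j,-s_p}+Z_{p,j,0}\big).$$
By Cauchy–Schwarz, using this expression for the other strata as well changes $L_J$ by $o_p(1)$.

For each fixed $s\in\{-1,1\}^K$, the variables $\chi_j(s)$ are i.i.d. over $j$. We have $\mathbb E[Z_{kj,\pm1}\mid A]=A_{kj}/\sqrt6$ and $\mathbb E[Z_{kj0}\mid A]=-2A_{kj}/\sqrt6$, so
$$\mathbb E\chi_j(s)=-\frac{e_K}{3\sqrt6}+\frac{e_K}{6\sqrt6}=-\frac{e_K}{6\sqrt6}.$$
The law of large numbers holds simultaneously for the $2^K$ sign vectors, and hence for the random one. Therefore
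$$-L_J/\sqrt{3K}\to_p\frac{e_K}{6\sqrt{18K}}=b_K,$$
which proves the first claim.

For coverage, work on the event of Step 1. There $|Y-g_k|\le1$ and $|g_k-\widehat\psi_{\rm cc}|\le2J$, and eventually $\rho_n\le2J^{-2}$. By (2), $\widehat\sigma$ is bounded by a constant independent of $J$. The second claim now follows from the first. ∎

*Proof of Theorem 2(ii).* On the finite support of $X$, $m_k-m\to_p0$ uniformly. Hence $\widehat\psi_{\rm cf}=\widehat\psi(m)+o_p(n^{-1/2})$, and $\widehat\sigma^2$ converges to the positive limit in (16). The central limit theorem completes the proof. ∎

*Proof of Theorem 2(iii).* The full-sample slope on $W$, multiplied by $\sqrt n$, has a nondegenerate normal limit. It is therefore nonzero with probability tending to one, and its sign is shared by all strata.

As in Step 1, the calibrated score equals $m+u^+(W)$ or $m+u^-(W)$ up to a uniform $o_p(1)$. Here $u^+$ takes the values $(-\frac16,-\frac16,\frac13)$ at $w=-1,0,1$, and $u^-(w)=u^+(-w)$. So $\widehat\psi_{\rm in}$ is within $o_p(n^{-1/2})$ of one of the two unbiased estimators $\widehat\psi(m+u^\pm)$.

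Since $\operatorname{Var}\{y(W)-u^\pm(W)\}=1/6<2/9$, (3) and (16) bound the limiting normalized variance of each by $5/9$. Chebyshev's inequality and a union bound give the result. ∎

## D Proof of the result for general calibrators

*Proof of Theorem 3. Construction.* Let $X=(S,B)$, where $S$ is uniform on $\{1,\dots,J\}$ and $B$ independently takes the values $0,1,*$ with probabilities $\frac14,\frac14,\frac12$. Let $Y=0$ if $B=*$, and $Y=(2S-1+B)/(2J)$ otherwise.

Let $n_{kj}$ count the observations in fold $k$ with $S=j$, and put $s_{kj}=1(n_{kj}>r/J)$. The learner recovers its training folds by cutting its input into consecutive blocks of length $r$. It returns $m_k(j,*)=0$ and
$$m_k(j,b)=\frac{2j-1}{2J}+\eta\Big(b-\sum_{l\ne k}s_{lj}\Big),\qquad b\in\{0,1\},$$
where $0<K\eta<\min\{\varepsilon_n,1/(4J)\}$. This learner is $\varepsilon_n$-stable, takes values in $[0,1]$, and has error at most $1/J$. Moreover,
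$$m_k(j,b)=t_{j,\,b+s_{kj}},\qquad t_{j\ell}:=\frac{2j-1}{2J}+\eta\Big(\ell-\sum_{l=1}^Ks_{lj}\Big),\quad\ell=0,1,2.$$

*Step 1: fold counts.* For $s\in\{0,1\}$, let $K_{js}$ be the number of folds with $s_{kj}=s$, and let $M_{js}$ be the sum of $n_{kj}$ over those folds. Put $\beta=\sqrt{\delta(1-\delta)/(2\pi)}$.

The variables $(n_{kj}-r/J)/\sqrt r$ are i.i.d. over $k$, have bounded variance, and converge in law to $N(0,\delta(1-\delta))$. The means of their positive and negative parts therefore tend to $\beta$. Since $K\to\infty$, Chebyshev's inequality gives $K_{js}/K\to_p1/2$ and
$$\sqrt r\,\Big(\frac{M_{js}}n-\frac{K_{js}}{JK}\Big)\to_p(2s-1)\beta. \tag{17}$$
In particular, the event $E_n=\{\min_{j,s}M_{js}\ge n/(4J)\}$ has probability tending to one.

*Step 2: the pooled data resemble an i.i.d. sample.* Condition on $\mathbf S=(S_1,\dots,S_n)$ and suppose $E_n$ holds. The levels $t_{j\ell}$ are now fixed. Let $R_{jsb}$ count the observations with $S=j$ and $B=b\in\{0,1\}$ in folds with $s_{kj}=s$. The pooled data consist of $R_{jsb}$ copies of
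$$z_{jsb}=\big(t_{j,b+s},\,(2j-1+b)/(2J)\big),$$
together with copies of $(0,0)$. By permutation invariance, $\hat f$ is a function of $R\in\mathbb Z^{4J}$.

Let $Q$ put mass $M_{js}/(4n)$ on each $z_{jsb}$ and mass $1/2$ on $(0,0)$. Its regression function equals $0$ at $0$, equals $(2j-1)/(2J)$ at $t_{j0}$, equals $2j/(2J)$ at $t_{j2}$, and lies between the last two values at $t_{j1}$. Hence $Q\in\mathcal Q_{1/(16J)}$.

Given $\mathbf S$, the $2J$ pairs $(R_{js0},R_{js1})$ are independent trinomial counts with parameters $(M_{js};\frac14,\frac14)$. By Stirling's formula, each value of $R$ has conditional probability at most $C_Jn^{-2J}$.

Under $Q^n$, the vector $R$ is multinomial with the same mean, $4J$ free coordinates, and cell probabilities bounded below. By Stirling's formula again, for fixed $L$ and large $n$, each lattice point within distance $L\sqrt n$ of the mean has probability at least $c_{J,L}\,n^{-2J}$.

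The conditional variances of the coordinates of $R$ sum to at most $n$. Consequently, for every set $\mathcal A$,
$$\Pr(R\in\mathcal A\mid\mathbf S)\le C_{J,L}\,Q^n(R\in\mathcal A)+L^{-2}.$$
Apply this to the event that the calibrator's maximal error exceeds a fixed tolerance. Letting $n\to\infty$ and then $L\to\infty$, uniform consistency yields
$$\hat f(t_{j2})-\hat f(t_{j0})\to_p\frac1{2J},\qquad j=1,\dots,J. \tag{18}$$

*Step 3: the error.* We have $R_{jsb}/n=M_{js}/(4n)+O_p(n^{-1/2})$, and the fraction of observations with $B=*$ is $1/2+O_p(n^{-1/2})$. Since $\hat f$ is bounded,
$$\Lambda=\frac14\sum_{j,s,b}\hat f(t_{j,b+s})\Big(\frac{M_{js}}n-\frac{K_{js}}{JK}\Big)+O_p(n^{-1/2}).$$
Multiply by $\sqrt r$ and use (17) and $r/n\to0$. The terms in $\hat f(t_{j1})$ cancel, and (18) gives
$$\sqrt r\,\Lambda=\frac\beta4\sum_{j=1}^J\{\hat f(t_{j2})-\hat f(t_{j0})\}+o_p(1)\to_p\frac\beta8.$$
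The theorem follows from (7). ∎

## E Proof of the sufficient conditions

*Proof of Proposition 2.* Let $\mathcal F$ be the class of all nondecreasing maps $\mathbb R\to[0,1]$ in case (a), and $\mathcal F_{V_n}$ in case (b). By (1),
$$\widehat\psi_{\rm cc}-\widehat\psi(m_0)=(1-\rho_n)\big\{(\mathbb P_N^U-P_0)(\bar g-m_0)-(\mathbb P_n^L-P_0)(\hat f\circ m-m_0)-\Gamma\big\}, \tag{19}$$
where
$$\Gamma=\frac1K\sum_k(\mathbb P_k-P_0)(\hat f\circ m_k-\hat f\circ m).$$

*Step 1: the fitted scores may be replaced by their limit.* We claim that
$$\sup_{f\in\mathcal F}\frac1K\sum_k(\mathbb P_k+P_0)|f\circ m_k-f\circ m|\to_p0. \tag{20}$$
In case (b), each $f$ is $V_n$-Lipschitz, so the left side has expectation at most $2V_nd_n\to0$.

In case (a), for any $h>0$, monotonicity and Fubini's theorem give
$$\sup_fP_0|f\circ m_k-f\circ m|\le P_0(|m_k-m|>h)+\sup_tP_0(|m-t|\le h).$$
The first term tends to zero in probability. The second tends to zero with $h$, because $m(X)$ has no atoms. Lemma 1 with $s=1$, applied conditionally on $m_k$, transfers the conclusion from $P_0$ to $\mathbb P_k$.

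*Step 2: consistency.* By (20) and Lemma 1 applied to the full labeled sample, the pooled mean squared error differs from $P_0(Y-f\circ m)^2$ by $o_p(1)$, uniformly over $\mathcal F$.

The infimum of this population risk over $\mathcal F$ tends to $P_0(Y-m_0)^2$. In case (b), this holds because $f_0$ is the pointwise limit of its linear interpolants on finite sets that exhaust the rationals and its points of discontinuity.

The projection inequality
$$\|\hat f\circ m-m_0\|^2\le P_0(Y-\hat f\circ m)^2-P_0(Y-m_0)^2$$
now shows that $\|\hat f\circ m-m_0\|\to_p0$. By (20), also $\|\bar g-m_0\|\to_p0$. The first term in (19), with its factor $1-\rho_n$, is then $o_p(n^{-1/2})$ by conditioning on the labeled data. The second is $o_p(n^{-1/2})$ by Lemma 1 on shrinking balls.

*Step 3: the term $\Gamma$.* In case (a), apply Lemma 1 conditionally on $m_k$, with
$$s=\max\Big\{r^{-1/3},\ \sup_f\|f\circ m_k-f\circ m\|\Big\}\to_p0.$$
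Since $K$ is fixed, $\Gamma=o_p(n^{-1/2})$.

In case (b), each $f\in\mathcal F_{V_n}$ has the form $f(t)=a_0+\sum_{i\ge1}a_i(t-x_i)_+$ with $\sum_{i\ge1}|a_i|\le V_n$. Therefore
$$|\Gamma|\le\frac{V_n}K\sum_k\sup_{x\in\mathbb R}|(\mathbb P_k-P_0)\phi_{k,x}|,\qquad\phi_{k,x}=(m_k-x)_+-(m-x)_+.$$
The positive and negative parts of $\phi_{k,x}$ are each pointwise continuous and nonincreasing in $x$, and both have envelope $F_k=|m_k-m|$.

For functions $\phi\ge\phi'\ge0$, we have $\|\phi-\phi'\|^2\le\|\phi\|^2-\|\phi'\|^2$. Cutting each family at equal increments of the squared norm thus covers it by at most $2/t^2$ brackets of size $t\|F_k\|$, for $0<t\le1$. The fourth result in Appendix A, applied conditionally on $m_k$, gives
$$\mathbb E|\Gamma|\le CV_nd_n/\sqrt r=CV_nd_n\sqrt{K/n}=o(n^{-1/2}).$$
Substitution in (19) completes the proof. ∎
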